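\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\cN}{\mathcal N}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cF}{\mathcal F}
\newcommand{\cT}{\mathcal T}
\newcommand{\cB}{\mathcal B}
\newcommand{\one}{\mathbf 1}
\newcommand{\bi}{\mathbf i}
\newcommand{\bv}{\mathbf v}
\newcommand{\e}{\epsilon}
\newcommand{\He}{\mathrm{He}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\rej}{\mathrm{rej}}
\newcommand{\poly}{\mathrm{poly}}

\title{Agnostic Score-Based Multi-Class Abstention in\\ Quasi-Polynomial Time for Any Number of Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In multi-class learning with abstention, the learner may pay a cost $c$ instead of predicting. The known $\cH$-consistency bounds for this problem contain minimizability gaps, so they do not yield an efficient algorithm that competes with the best linear rule. We give such an algorithm. It allows arbitrary labels and any input distribution with density at most $M$ relative to the Gaussian. For $n$ classes in dimension $d$, it runs in time $d^{\poly(\log(nM/\e)/\gamma)}$. For all costs $c\le\frac12-\gamma$ at once, its loss is at most $\e$ above that of every linear score-based rule that is charged $c+\gamma$ per abstention. In particular, it is at most $\e$ above the error of the best linear classifier. Earlier additive guarantees take time exponential in both $n$ and $1/\e$. For statistical query algorithms, both the slack $\gamma$ and a quasi-polynomial running time are necessary. The proof rests on a new approximation theorem for polytopes under arbitrary sub-populations of a Gaussian. That theorem also shows that intersections of $n$ halfspaces can be learned to error $(1+\gamma)\mathrm{OPT}+\e$ in time quasi-polynomial in $d$, $n$ and $1/\e$.
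\end{abstract}

\section{Introduction}

A classifier that can decline to answer is useful whenever a mistake costs more than a referral. A diagnostic system can request another test, and a small model can pass a query to a larger one. Such systems often have many classes, some of them rare. Their inputs may also have been filtered by an earlier system. Can we efficiently learn to predict and abstain as well as the best rule in a given hypothesis set?

The classical method is \emph{confidence-based}: estimate the class probabilities and abstain when the largest is small (Chow, 1970). Cortes, DeSalvo and Mohri (2016) observed that this can be far from optimal when the model is misspecified, and proposed learning a separate rejector. Mozannar and Sontag (2020) and Cao et al.\ (2022) developed the \emph{score-based} formulation, in which abstention has its own score.

Mao, Mohri and Zhong (2023) proved $\cH$-consistency bounds for single-stage and two-stage score-based surrogates. These bounds control the excess abstention loss over the best member of $\cH$ by the surrogate estimation error and a \emph{minimizability gap}. The gap is a property of $\cH$ and the distribution. It does not shrink with more data or computation, and for linear hypothesis sets it is generally positive. Their finite sample guarantee therefore need not approach the best-in-class loss.

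Polynomial regression does approach that loss under Gaussian inputs, in time $d^{\poly(n/\e)}$ (Kalai et al., 2008; Klivans et al., 2008). Faster multi-class algorithms give weaker guarantees. For example, Diakonikolas, Iakovidis and Ma (2026) obtain error $\widetilde O(n^{3/2}\sqrt{\mathrm{OPT}})+\e$ for general linear classifiers. Bousquet and Zhivotovskiy (2021) showed that abstention at a cost below $1/2$ improves \emph{statistical} rates in binary classification. We show that it also gives a large \emph{computational} gain, for any number of classes.

Section~\ref{sec:prelim} fixes the setting and Section~\ref{sec:main} states the main theorem. Section~\ref{sec:approx} presents the approximation theorem behind it. Section~\ref{sec:bound} derives a consistency bound and the algorithm. Section~\ref{sec:lower} gives lower bounds and Section~\ref{sec:poly} an application to intersections of halfspaces. Further related work is in Appendix~\ref{app:related}. The contributions are as follows.
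\begin{itemize}
\item An agnostic algorithm for linear score-based abstention whose running time is quasi-polynomial in $d$, $n$, $1/\e$ and $M$ jointly. It needs no margin, class balance or noise condition.
\item A construction of quasi-polynomially many features that approximate any given polytope with small relative error under an unknown sub-population of the Gaussian.
\item A consistency bound for the logistic loss over these features that has no minimizability gap.
\item Reductions showing that the form of the guarantee is necessary for statistical query algorithms.
\item A quasi-polynomial-time approximation scheme for learning intersections of halfspaces.
\end{itemize}

\section{Preliminary}\label{sec:prelim}

Let $\mathcal D$ be a distribution of pairs $(X,Y)\in\R^d\times[n]$, with $n\ge2$, and let $p_y(x)=\P(Y=y\mid X=x)$. We write $\cN$ for the standard Gaussian measure on the space at hand, $|\cdot|$ for the Euclidean norm, and $\Pi_V$ for the projection onto a subspace $V$. Running times count operations on real numbers, including draws of samples and of Gaussian variables.

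\paragraph{Score-Based Abstention.}
A rule is a map $h\colon\R^d\to[n+1]$, where the action $n+1$ is abstention. Its expected abstention loss at cost $c\in(0,1]$ is
\[
\cE_c(h)=\err(h)+c\,\rej(h),\qquad \err(h)=\P(h(X)\notin\{Y,n+1\}),\quad \rej(h)=\P(h(X)=n+1).
\]
The set $\cH_{\rm lin}$ consists of the rules that select the largest of $n+1$ affine scores, with ties broken by a fixed priority. We compete with the larger set $\cH_{\rm cvx}$ of rules whose $n+1$ decision regions are convex. This set also contains all pairs of an affine predictor and an affine rejector.

\paragraph{Smooth Distributions.}
We call $\mathcal D$ \emph{$M$-smooth} if the law of $X$ has a density $\varrho\le M$ with respect to $\cN$. The learner knows $M$ but not $\varrho$. An example is a Gaussian conditioned on an arbitrary event of probability at least $1/M$. Nothing is assumed about the labels.

\paragraph{Scores and Thresholds.}
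Given $f\colon\R^d\to\R^n$, let $q(x)$ be the softmax of $f(x)$ and let $g(x)$ be the first label maximizing $q_y(x)$. The logistic risk is $\cE_{\log}(f)=-\E\log q_Y(X)$. For a target accuracy $\e$ and a cost $c$, let $\bar c$ be the largest multiple of $\e/8$ strictly below $c$. The rule $f_c$ abstains if $q_{g(x)}(x)\le1-\bar c$, and otherwise predicts $g(x)$. It is the score-based rule with scores $f$ and abstention score $\log(1-\bar c)+\log\sum_ye^{f_y}$.

\section{Agnostic guarantees for score-based abstention}\label{sec:main}

\begin{theorem}[\textbf{Quasi-polynomial-time agnostic abstention}]\label{thm:main}
Let $\gamma\in(0,\frac14]$ and $\e,\delta\in(0,\frac12)$. There is an algorithm that, given samples from any $M$-smooth distribution, runs in time
\[
(d/\delta)^{\poly(\log(nM/\e)/\gamma)}
\]
and returns scores $f$ with the following property. With probability at least $1-\delta$, for all $h\in\cH_{\rm cvx}$,
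\begin{align}
\cE_c(f_c)&\le\cE_c(h)+\gamma\,\rej(h)+\e&&\text{for all }c\in(0,\tfrac12-\gamma],\label{eq:a}\\
\cE_c(f_c)&\le(1+\gamma)\,\cE_c(h)+\e&&\text{for all }c\in[\tfrac14,1].\label{eq:b}
\end{align}
\end{theorem}

Appendix~\ref{app:main} contains the proof. The right-hand side of \eqref{eq:a} equals $\cE_{c+\gamma}(h)+\e$. If $h$ never abstains, it equals $\err(h)+\e$. Thus the learner matches the best linear classifier with leading constant one, however noisy the labels are. The running time stays quasi-polynomial when $1/\gamma$ is polylogarithmic and $M$ is quasi-polynomial.

Two further cases are worth stating. Taking $\gamma=\min\{\e,\frac14\}$ gives the best-in-class abstention loss up to $2\e$ at every cost, with an exponent that is still polylogarithmic in $n$. Taking $c=1$ gives a $(1+\gamma)$-approximation for ordinary multi-class classification.

The output is a confidence-based rule, and one set of scores serves all costs. This is consistent with the examples of Cortes, DeSalvo and Mohri (2016), because the scores are not linear. They are built from features that the algorithm finds in the data.

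\section{Relative approximation of polytopes}\label{sec:approx}

A \emph{sub-population} is a measurable function $\omega\colon\R^d\to[0,1]$. We also write $\omega$ for the measure $\omega\,d\cN$. A \emph{sampler} for $\omega$ returns a point of each set $S$ with probability $\omega(S)$, and returns nothing with probability $1-\omega(\R^d)$.

\begin{theorem}[\textbf{Relative approximation of polytopes}]\label{thm:approx}
Let $n\ge2$ and $\alpha,\eta,\delta\in(0,\frac12)$. For some $Q=\poly(\log(n/\eta)/\alpha)$, there is an algorithm that, given a sampler for $\omega$, runs in time $(d/\delta)^Q$ and returns a set $\cF$ of polynomials of unit norm in $L^2(\cN)$ with the following property. Fix any intersection $C=\bigcap_kH_k$ of at most $n$ closed halfspaces. With probability at least $1-\delta$, some linear combination $P$ of $\cF$, whose coefficients have $\ell_1$-norm at most $B_0=(2d)^Q$, satisfies
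\[
\int|P-\one_C|\,d\omega\le\alpha\min\Big\{\omega(\R^d\setminus C),\ \min_k\omega(H_k)\Big\}+\eta .
\]
\end{theorem}

The proof occupies Appendix~\ref{app:approx}. The difficulty is that $\omega$ may put all its mass extremely close to the boundary of $C$, where low-degree polynomials cannot follow the indicator. Our features have high degree on a subspace $V$ of polylogarithmic dimension and low degree on $V^\perp$. Three arguments show that quasi-polynomially many subspaces suffice and that they can be found.

First, a normal vector that is close to a short combination of gradients of a smoothed version of $\omega$ can be found by sampling. We call such a facet \emph{visible}. Second, $\omega$ has little relative mass near all the other facets together. This follows from an integration by parts that telescopes over the facets and so loses no factor of $n$. Third, a point near a visible facet is handled by enlarging $V$ and starting again. We arrange that the points following any one path form a polytope. An anti-concentration inequality inside polytopes then shows that each round disposes of half of the remaining Gaussian mass.

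\section{Consistency bounds without minimizability gaps}\label{sec:bound}

Fix scores $f$, with softmax $q$ and prediction $g$. For $i,j\in[n]$, define the sub-population
\[
\omega_{ij}=\frac{\varrho}{2M}\,(p_j+q_j)\,\one_{g=i}.
\]
To sample it, draw $(X,Y)$ and keep $X$ with probability $(\one_{Y=j}+q_j(X))\one_{g(X)=i}/(2M)$. Apply Theorem~\ref{thm:approx} to $\omega_{ij}$ with $\alpha=\gamma/16$, $\eta=\e/(16Mn^2)$ and failure probability $\delta'$, and call the output $\cF_{ij}$. Let $e_1,\dots,e_n$ be the standard basis of $\R^n$. Let $\cT(f)$ consist of the functions
\[
x\mapsto e_j\one_{g(x)=i}P(x)\quad(P\in\cF_{ij}),\qquad x\mapsto e_{g(x)}\one_{f_c(x)\ne n+1}\quad(c\in(0,1]).
\]
There are $O(1/\e)$ functions of the second kind. Set
\[
\Delta(f)=\max_{t\in\cT(f)}\big|\E\langle t(X),e_Y-q(X)\rangle\big|,\qquad \cH_f=f+\mathrm{span}\,\cT(f).
\]

\begin{theorem}[\textbf{Consistency bound without a minimizability gap}]\label{thm:bound}
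Fix $f$ with $\E|f(X)|^2<\infty$, and fix $h\in\cH_{\rm cvx}$. With probability at least $1-n^2\delta'$, for all $c\le\frac12-\gamma$,
\[
\cE_c(f_c)-\cE_c(h)\le\gamma\,\rej(h)+\frac\e2+3n^2B_0\,\Delta(f).
\]
On the same event, this holds for all $c\ge\frac14$ with $\gamma\,\cE_c(h)$ in place of $\gamma\,\rej(h)$. Moreover,
\[
\Delta(f)\le\sqrt{2M\Big(\cE_{\log}(f)-\inf_{f'\in\cH_f}\cE_{\log}(f')\Big)} .
\]
\end{theorem}

See Appendix~\ref{app:bound} for the proof. The bound has the familiar square-root form. The surrogate estimation error is taken over $\cH_f$, while the comparison is with $\cH_{\rm cvx}$. The approximation error that would normally leave a gap is at most $2\alpha\,\P(h\ne g)$, and abstention pays for it. Indeed, where $h$ predicts a label other than $g$, the model $q$ assigns it a loss of at least $1/2$, whereas abstaining costs at most $\frac12-\gamma$.

The algorithm of Theorem~\ref{thm:main} is coordinate descent on the logistic loss. It starts from $f=0$, builds $\cT(f)$, and takes a step along any member with a large partial derivative. It repeats this until $\Delta(f)$ is small.

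\section{Lower bounds}\label{sec:lower}

A statistical query algorithm accesses $\mathcal D$ only through expectations of $[-1,1]$-valued functions, each given up to a tolerance. We say that a task \emph{needs exponent $k$} if every such algorithm makes $2^{d^{\Omega(1)}}$ queries or uses tolerance $d^{-\Omega(k)}$. Below, $\gamma\ge0$ and $\e>0$ are small and fixed, and $d$ is large.

\begin{theorem}[\textbf{Necessity of the slack and of quasi-polynomial time}]\label{thm:lower}
Let $n=2$ and $X\sim\cN$.
\begin{enumerate}
\item[(i)] For $c=\frac12-\gamma$, achieving abstention loss at most $\err(h)+\e$ for all non-abstaining $h\in\cH_{\rm lin}$ needs exponent $(\gamma+\e)^{-2}$.
\item[(ii)] For each fixed $c\in(0,\frac12)$, achieving abstention loss at most $\cE_c(h)+\gamma\,\rej(h)+\e$ for all $h\in\cH_{\rm lin}$ needs exponent $(\gamma+\e)^{-2}$.
\item[(iii)] There is $c_0<\frac12$ such that, for each fixed $c\in(c_0,\frac12)$, the guarantee in (i) needs exponent $\log(1/\e)$.
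\end{enumerate}
\end{theorem}

These statements are short reductions from known lower bounds (Appendix~\ref{app:lower}). By (i) and (ii), neither occurrence of $\gamma$ in \eqref{eq:a} can be removed without making the exponent polynomial in $1/\e$. By (iii), the exponent cannot in general be independent of $\e$.

\section{Learning intersections of halfspaces}\label{sec:poly}

Theorem~\ref{thm:approx} also has a consequence that does not involve abstention.

\begin{theorem}[\textbf{Approximation scheme for intersections of halfspaces}]\label{thm:poly}
Let $\mathcal D$ be $M$-smooth with labels in $\{0,1\}$. Let $\mathrm{OPT}$ be the infimum of the error of $\one_C$ over intersections $C$ of $n$ halfspaces. With probability at least $1-\delta$, a classifier with error at most $(1+\gamma)\mathrm{OPT}+\e$ can be learned within the time bound of Theorem~\ref{thm:main}.
\end{theorem}

The proof is in Appendix~\ref{app:poly}. Even for Gaussian inputs and $\mathrm{OPT}=0$, the earlier bounds we know of are exponential in a power of $1/\e$ or of $n$ (Klivans et al., 2008; Vempala, 2010).

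\section{Conclusion}

Under smooth distributions, one can compete with the best linear score-based rule in time quasi-polynomial in the dimension, the number of classes and the accuracy. The price is a small slack in the abstention cost, which statistical query algorithms cannot avoid. The algorithm is improper, and we have not optimized the polynomial in the exponent, so the result concerns complexity and is not yet a practical method. We leave open the optimal exponent and the case of a general log-concave reference measure.

\section*{References}
{\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item P.~Awasthi, M.-F.~Balcan, P.~Long. The power of localization for efficiently learning linear separators with noise. \emph{J.~ACM}, 2017.
\item O.~Bousquet, N.~Zhivotovskiy. Fast classification rates without standard margin assumptions. \emph{Information and Inference}, 2021.
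\item Y.~Cao et al. Generalizing consistent multi-class classification with rejection to be compatible with arbitrary losses. \emph{NeurIPS}, 2022.
\item V.~Chernozhukov, D.~Chetverikov, K.~Kato. Detailed proof of Nazarov's inequality. arXiv:1711.10696, 2017.
\item C.~Chow. On optimum recognition error and reject tradeoff. \emph{IEEE Trans.\ Inf.\ Theory}, 1970.
\item C.~Cortes, G.~DeSalvo, M.~Mohri. Learning with rejection. \emph{ALT}, 2016.
\item A.~Daniely. A PTAS for agnostically learning halfspaces. \emph{COLT}, 2015.
\item I.~Diakonikolas, D.~Kane, T.~Pittas, N.~Zarifis. The optimality of polynomial regression for agnostic learning under Gaussian marginals. \emph{COLT}, 2021. arXiv:2102.04401.
\item I.~Diakonikolas, D.~Kane, V.~Kontonis, C.~Tzamos, N.~Zarifis. Learning general halfspaces with general Massart noise under the Gaussian distribution. \emph{STOC}, 2022. arXiv:2108.08767.
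\item I.~Diakonikolas, D.~Kane, V.~Kontonis, C.~Tzamos, N.~Zarifis. Agnostically learning multi-index models with queries. \emph{FOCS}, 2024.
\item I.~Diakonikolas, G.~Iakovidis, D.~Kane, N.~Zarifis. Robust learning of multi-index models via iterative subspace approximation. 2025.
\item I.~Diakonikolas, G.~Iakovidis, M.~Ma. Polynomial-time robust multiclass linear classification under Gaussian marginals. arXiv:2605.21428, 2026.
\item I.~Diakonikolas, D.~Kane, M.~Ma. Robust learning of multi-index models under logconcave distributions via weak partial learners. arXiv:2610.41961, 2026.
\item R.~Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. \emph{GAFA}, 2013.
\item P.~Gopalan, L.~Hu, M.~Kim, O.~Reingold, U.~Wieder. Loss minimization through the lens of outcome indistinguishability. \emph{ITCS}, 2023.
\item U.~H\'ebert-Johnson, M.~Kim, O.~Reingold, G.~Rothblum. Multicalibration: calibration for the (computationally-identifiable) masses. \emph{ICML}, 2018.
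\item A.~Kalai, A.~Klivans, Y.~Mansour, R.~Servedio. Agnostically learning halfspaces. \emph{SIAM J.~Comput.}, 2008.
\item S.~Karlin, F.~Proschan, R.~Barlow. Moment inequalities of P\'olya frequency functions. \emph{Pacific J.~Math.}, 1961.
\item A.~Klivans, R.~O'Donnell, R.~Servedio. Learning geometric concepts via Gaussian surface area. \emph{FOCS}, 2008.
\item A.~Mao, M.~Mohri, Y.~Zhong. Theoretically grounded loss functions and algorithms for score-based multi-class abstention. arXiv preprint, October 2023.
\item H.~Mozannar, D.~Sontag. Consistent estimators for learning to defer to an expert. \emph{ICML}, 2020.
\item H.~Mozannar et al. Who should predict? Exact algorithms for learning to defer to humans. \emph{AISTATS}, 2023.
\item F.~Nazarov. On the maximal perimeter of a convex set in $\R^n$ with respect to a Gaussian measure. \emph{Geometric Aspects of Functional Analysis}, 2003.
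\item A.~Pr\'ekopa. On logarithmic concave measures and functions. \emph{Acta Sci.\ Math.}, 1973.
\item N.~Puchkin, N.~Zhivotovskiy. Exponential savings in agnostic active learning through abstention. \emph{COLT}, 2021.
\item H.~Ramaswamy, A.~Tewari, S.~Agarwal. Consistent algorithms for multiclass classification with an abstain option. \emph{Electron.\ J.~Stat.}, 2018.
\item S.~Vempala. Learning convex concepts from Gaussian distributions with PCA. \emph{FOCS}, 2010.
\end{list}}

\appendix

\section{Related work}\label{app:related}

Ramaswamy et al.\ (2018) gave Bayes-consistent multi-class surrogates for costs at most $1/2$. Mozannar et al.\ (2023) showed that learning a linear predictor and rejector for deferral is hard without distributional assumptions. The idea that cheap abstention earns a gain proportional to the disagreement between two classifiers is due to Bousquet and Zhivotovskiy (2021). Puchkin and Zhivotovskiy (2021) used it in active learning.

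For one halfspace, Awasthi et al.\ (2017) obtained constant-factor guarantees by localization. Daniely (2015) combined localization with polynomial regression to obtain an approximation scheme, and that combination is the closest ancestor of our features. For $n$ classes, Diakonikolas et al.\ (2025) grow a subspace iteratively and obtain error $O(\mathrm{OPT})+\e$ in time $\poly(d)2^{\poly(n/\e)}$. Diakonikolas, Iakovidis and Ma (2026) give fully polynomial algorithms whose error is linear in $\mathrm{OPT}$ for three classes or under a regularity condition. Diakonikolas, Kane and Ma (2026) give multiplicative guarantees under log-concave inputs, including a factor arbitrarily close to one for partial learning of a halfspace.

Several tools in our proofs come from elsewhere. The comparison of true and simulated labels, and the boosting loop, follow H\'ebert-Johnson et al.\ (2018) and Gopalan et al.\ (2023). Gradients of smoothed functions were used to find relevant subspaces by Diakonikolas et al.\ (2024). Lemma~\ref{lem:list} uses Maurey's sampling argument. Lemma~\ref{lem:hidden} can be seen as a weighted, seminorm-valued relative of the perimeter bound of Nazarov (2003). The gradual revealing of a Gaussian vector is in the spirit of stochastic localization (Eldan, 2013).

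\section{Proof of the relative approximation theorem (Theorem~\ref{thm:approx})}\label{app:approx}

We use four standard facts.
\begin{itemize}
\item[(F1)] (Nazarov; see Chernozhukov et al., 2017.) If $A$ is the maximum of $k$ affine functions with unit gradients and $\xi\sim\cN$, then for all $x$ and all $s,\kappa>0$,
$\P(|A(x+\kappa\xi)|\le s)\le(2s/\kappa)(\sqrt{2\log k}+2)$.
\item[(F2)] Marginals of log-concave functions are log-concave (Pr\'ekopa, 1973). The standard deviation of a non-negative log-concave random variable is at most its mean (Karlin et al., 1961).
\item[(F3)] Suppose $\cN(S)\ge e^{-b}$. Then the mean $\mu$ and covariance eigenvalues $\lambda_i$ of $\cN$ conditioned on $S$ satisfy $|\mu|^2+\sum_i(\lambda_i-1-\log\lambda_i)\le2b$. Indeed, the relative entropy to $\cN$ is at most $b$, and for given first two moments it is minimized by a Gaussian.
\item[(F4)] If $\xi\sim\cN$, $W$ is a $[0,1]$-valued random variable and $L>0$, then $|\E[W\xi]|\le L\,\E W+e^{-L^2/2}$. Indeed, $W\,u\cdot\xi\le LW+(u\cdot\xi-L)_+$ for each unit vector $u$.
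\end{itemize}

\subsection{Anti-Concentration Inside a Polytope}

The first lemma extends (F1) to a Gaussian conditioned on a polytope of small mass, provided that the polytope is not thin along any of its normals.

\begin{lemma}\label{lem:anti}
There is a universal constant $C_0\ge1$ with the following property. Let $B\ge2$ and $X\sim\cN$. Let $K=\{x:s_k(x)\ge0\text{ for all }k\}$, where there are at most $e^B$ functions $s_k(x)=b_k-w_k\cdot x$ and $|w_k|=1$. Suppose that $\cN(K)\ge e^{-B}$ and that $\E[s_k(X)\mid X\in K]\ge1/256$ for all $k$. If $A$ is the maximum of at most $e^B$ affine functions with unit gradients, then
\[
\P\big(|A(X)|\le B^{-C_0}\bigm| X\in K\big)\le\tfrac12 .
\]
\end{lemma}

\begin{proof}
Let $K_t=\{x:s_k(x)\ge-t\text{ for all }k\}$. Set $\kappa=10^{-6}B^{-3}$, $\rho=\sqrt{1-\kappa^2}$ and $\zeta=9B\kappa$.

\emph{Step 1: typical points.} Call $x\in K$ typical if
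\begin{itemize}
\item[(a)] $|\Pi_Ux|\le8B$ for each subspace $U$ spanned by at most $8B$ of the $w_k$, and
\item[(b)] the convex set $\Xi_x=\{\xi:\rho x+\kappa\xi\in K\}$ has $\cN(\Xi_x)\ge e^{-B}/4$.
\end{itemize}
There are at most $e^{16B^2}$ subspaces in (a). By Gaussian concentration, each violates (a) with probability at most $e^{-18B^2}$. So (a) fails on a set of mass at most $e^{-B}/4$. Let $E\subseteq K$ be the set where (b) fails, and let $\xi\sim\cN$ be independent of $X$. The Hermite expansion of $\one_E$ gives the first inequality in
\[
\cN(E)^2\le\P(X\in E,\ \rho X+\kappa\xi\in E)\le\cN(E)\,e^{-B}/4 .
\]
Hence the typical points have mass at least $e^{-B}/2$.

\emph{Step 2: the nearly active normals do not cancel.} Let $x$ be typical and $S=\{k:s_k(x)\le\kappa^2\}$. We claim that every convex combination $z=\sum_{k\in S}\pi_kw_k$ has $|z|>\zeta$. Suppose that $|z|\le\zeta$.

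For $\xi\in\Xi_x$ and $k\in S$, we have $\kappa\,w_k\cdot\xi\le s_k(x)+(1-\rho)\,w_k\cdot x\le\kappa^2(1+8B)$. Thus $\zeta-w_k\cdot\xi\ge0$. Condition $\xi$ on $\Xi_x$. By (F3) with $b=2B$, its mean $\mu$ has $|\mu|\le2\sqrt B$. Also by (F3), the span $U$ of its covariance eigenvectors with eigenvalue at most $1/4$ has dimension at most $7B$. By (F2),
\[
\tfrac12\,\mathrm{dist}(w_k,U)\le\sqrt{\mathrm{Var}(w_k\cdot\xi)}\le\zeta-w_k\cdot\mu .
\]
Averaging gives $\sum_k\pi_k\,\mathrm{dist}(w_k,U)\le2(\zeta-z\cdot\mu)\le6\zeta\sqrt B$.

Apply Carath\'eodory's theorem to the points $(\Pi_Uw_k,\mathrm{dist}(w_k,U))$. It gives weights $\pi'$, supported on at most $8B$ indices of $S$, under which these points have the same average as under $\pi$. Hence $z'=\sum_k\pi'_kw_k$ has $|z'|\le7\zeta\sqrt B$. Let $\bar x=\E[X\mid X\in K]$, so that $|\bar x|\le B$ by (F3). Using (a) for the span of the selected normals,
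\[
\frac1{256}\le\sum_k\pi'_ks_k(\bar x)=\sum_k\pi'_ks_k(x)+z'\cdot(x-\bar x)\le\kappa^2+7\zeta\sqrt B\cdot9B<\frac1{256}.
\]
This contradiction proves the claim.

\emph{Step 3: moving inward.} Run the perceptron algorithm. Start from $v=0$ and, while some $k\in S$ has $w_k\cdot v<1$, add the first such $w_k$ to $v$. After $j$ additions, $|v|^2\le3j$, and $|v|\ge j\zeta$ by Step 2. So it stops after at most $3/\zeta^2$ additions, with $|v|\le3/\zeta$.

Let $t_1=\kappa^2\zeta/6$. Then $s_k(x-t_1v)\ge t_1$ for $k\in S$, and $s_k(x-t_1v)\ge\kappa^2/2\ge t_1$ for $k\notin S$. Thus $x-t_1v\in K_{-t_1}$. The vector $v$ takes at most $(e^B+1)^{3/\zeta^2}$ values. So one value is shared by a set $E'$ of typical points of mass at least $\exp(-B^{O(1)})$. The Cauchy--Schwarz inequality gives $\cN(E'+a)\ge\cN(E')^2e^{-|a|^2}$ for every vector $a$. Therefore $\cN(K_{-t_1})\ge\exp(-B^{O(1)})$.

\emph{Step 4: conclusion.} By (F2), $t\mapsto\log\cN(K_t)$ is concave. So for $t>0$,
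\[
\log\frac{\cN(K_t)}{\cN(K)}\le\frac t{t_1}\log\frac{\cN(K)}{\cN(K_{-t_1})}\le tB^{O(1)} .
\]
Choose $t_2=B^{-O(1)}\le1$ with $\cN(K_{2t_2})\le2\cN(K)$. Write $X=X'+\kappa'\xi$ with independent Gaussian summands, where $\xi\sim\cN$ and $\kappa'=t_2/(4\sqrt B)$. The event $\max_k|\kappa'w_k\cdot\xi|>t_2$ has probability at most $2e^{-7B}\le\cN(K)/4$. Hence $\P(X'\in K_{t_2})\le3\cN(K)$. Applying (F1) conditionally on $X'$ gives
\[
\P(X\in K,\ |A(X)|\le s)\le\frac{\cN(K)}4+3\cN(K)\,\frac{2s}{\kappa'}\big(\sqrt{2B}+2\big).
\]
This is at most $\cN(K)/2$ for $s=B^{-C_0}$ with $C_0$ large enough.
\end{proof}

\subsection{Construction of the Features}

We prove the theorem with additive error $18\eta$, which suffices after rescaling $\eta$. Define, in this order,
\begin{gather*}
T=\lceil\log_2(1/\eta)\rceil,\qquad m=\lceil\log_2(n^{T/2}/\eta)\rceil+1,\qquad N_0=(4nT)^{m+T+1},\\
\beta=\frac\eta{nN_0},\qquad L=\sqrt{2\log(1/\beta)},\qquad B=2+\log\frac{(n+1)Tn^T}{\eta^2},\\
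\sigma=\frac{B^{-C_0}}{6L},\qquad\theta=\frac\sigma6,\qquad\tau=\frac{\alpha\sigma\theta}{24L^2},\qquad r=\tau L,\qquad\tau_0=\frac{\eta\tau}n,\qquad\e_1=\frac{(\beta\tau)^2}2 .
\end{gather*}
The quantities $m$, $L$, $1/\sigma$, $1/\tau$, $\log N_0$, $\log(1/\tau_0)$ and $\log(1/\e_1)$ are all at most $\poly(\log(n/\eta)/\alpha)$. In the rest of this appendix, $\poly$ denotes such a bound.

Here $X\sim\cN$. Write $X=X_0+X_1+X_2+X_3$, where the summands are independent centered Gaussians with covariances
\[
(1-\sigma^2-\tau^2)I,\qquad\sigma^2I,\qquad(\tau^2-\tau_0^2)I,\qquad\tau_0^2I .
\]
Let $\widetilde X=X-X_3$. For a subspace $V$, define
\[
Z_V=\widetilde X-\Pi_{V^\perp}X_2,\qquad\omega_V(z)=\E[\omega(X)\mid Z_V=z],\qquad G_V=\Pi_{V^\perp}\nabla\omega_V .
\]
The vector $X-Z_V$ has covariance $\tau_0^2\Pi_V+\tau^2\Pi_{V^\perp}$, and
\begin{equation}\label{eq:indep}
X-Z_V\text{ is independent of }(X_0,X_1,\Pi_VX_2),\text{ which determines }Z_V\text{ and }\Pi_V\widetilde X .
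\end{equation}
In particular, $\omega_V$ is a Gaussian convolution of $\omega$. Differentiating the kernel and using (F4) gives
\begin{equation}\label{eq:grad}
|G_V(z)|\le\min\{1,\ L\,\omega_V(z)+\beta\}/\tau .
\end{equation}

\paragraph{Hermite polynomials.}
Choose orthonormal bases of $V$ and $V^\perp$. Let $\He_\bi$ be the orthonormal Hermite polynomials in these coordinates. Let $|\bi_V|$ and $|\bi_\perp|$ be their degrees on $V$ and $V^\perp$, and set
\[
\rho_\bi=(1-\tau_0^2)^{|\bi_V|/2}(1-\tau^2)^{|\bi_\perp|/2},\qquad I_V=\{\bi:\rho_\bi\ge\e_1\}.
\]
For $\bi\in I_V$, we have $|\bi_V|\le2\tau_0^{-2}\log(1/\e_1)$ and $|\bi_\perp|\le2\tau^{-2}\log(1/\e_1)$. So $|I_V|\le(2d)^{\poly}$ when $\dim V\le m$. Let $\bar Z_V$ be $Z_V$ with its coordinates rescaled to unit variance. Then
\begin{equation}\label{eq:mehler}
\E[\He_\bi(X)\mid Z_V]=\rho_\bi\He_\bi(\bar Z_V),\qquad\E[\He_\bi(\bar Z_V)\mid X]=\rho_\bi\He_\bi(X).
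\end{equation}

\paragraph{Estimating the gradient.}
One call to the sampler gives an unbiased estimate of $\omega_\bi=\int\He_\bi\,d\omega$ with variance at most one. By Markov's inequality, $|I_V|/(\e_1\delta_1)$ calls give estimates with $\sum_{\bi\in I_V}(\widehat\omega_\bi-\omega_\bi)^2\le\e_1$, except with probability $\delta_1$. Set $\widehat\omega_\bi=0$ outside $I_V$.

Let $\widehat G_V(z)$ be the gradient along $V^\perp$ of $z\mapsto\sum_\bi\widehat\omega_\bi\rho_\bi\He_\bi(\bar z)$, projected onto the ball of radius $1/\tau$. By \eqref{eq:grad}, the projection does not increase the distance to $G_V(z)$. Since $\rho_\bi|\bi_\perp|/(1-\tau^2)\le\tau^{-2}$ and $\sum_\bi\omega_\bi^2\le1$,
\begin{equation}\label{eq:est}
\E|\widehat G_V(Z_V)-G_V(Z_V)|^2\le\sum_\bi(\widehat\omega_\bi-\omega_\bi)^2\frac{\rho_\bi^2|\bi_\perp|}{1-\tau^2}\le\frac{2\e_1}{\tau^2}=\beta^2 .
\end{equation}

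\paragraph{Candidate directions.}
Let $R=\lceil2/(\tau\theta)^2\rceil$. A \emph{trial} draws $R$ independent copies $z_l$ of $Z_V$. It adds the vectors $\widehat G_V(z_l)/|\widehat G_V(z_l)|$ with independent uniform signs and normalizes the sum. Zero gradients are skipped and zero sums are discarded.

To describe the directions that trials find, define a seminorm on $V^\perp$ by
\[
N_V(u)=\inf_\psi\Big\{\big|u-\E[\psi G_V]\big|+\frac\tau\sigma\,\E\big[|\psi||G_V|\big]+\frac\beta\sigma\|\psi\|_\infty\Big\}.
\]
Here $\psi$ ranges over bounded measurable real functions, and $\psi$ and $G_V$ are evaluated at $Z_V$. Taking $\psi=0$ shows that $N_V(u)\le|u|$.

\begin{lemma}\label{lem:list}
Assume \eqref{eq:est}. If $u\in V^\perp$ is a unit vector with $N_V(u)<\theta$, then a trial returns a vector within distance $\sigma$ of $u$ with probability at least $p_0=\frac12(\beta\tau/4)^R$.
\end{lemma}

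\begin{proof}
Choose $\psi$ witnessing $N_V(u)<\theta$. Then $\|\psi\|_\infty\le\theta\sigma/\beta$. By \eqref{eq:est}, $|u-\E[\psi\widehat G_V]|\le2\theta$, and $s=\E[|\psi||\widehat G_V|]$ lies in $[\frac12,\frac1\tau]$.

Suppose that the $z_l$ were drawn with density $|\psi||\widehat G_V|/s$ relative to the law of $Z_V$, and that the signs were those of $\psi(z_l)$. Then $s/R$ times the signed sum would have mean $\E[\psi\widehat G_V]$ and mean squared deviation at most $s^2/R\le\theta^2/2$. With probability at least $1/2$, it would be within $3\theta$ of $u$. Its normalization would then be within $6\theta=\sigma$ of $u$.

This joint law of points and signs has density at most $(4/(\beta\tau))^R$ relative to that of an actual trial. The claim follows.
\end{proof}

\paragraph{The algorithm.}
It explores sequences $\bv=(v_1,\dots,v_t)$ with $t\le m$, starting from the empty sequence. For each one, with $V=\mathrm{span}(\bv)$, it does the following.
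\begin{enumerate}
\item It adds $\{\He_\bi:\bi\in I_V\}$ to $\cF$.
\item It computes $\widehat G_V$ from fresh samples and runs $J$ fresh trials. Call the resulting list $\Lambda(\bv)$.
\item If $t<m$, it explores $(\bv,v)$ for each $v$ in the list of $\bv$ or of a prefix of $\bv$.
\end{enumerate}
At most $N_1=((m+1)J)^{m+1}$ sequences are explored. Take $J=\lceil(C_1mn/(p_0\delta))^2\rceil$ for a large constant $C_1$, so that $nN_1e^{-p_0J}\le\delta/2$. Take $\delta_1=\delta/(2N_1)$. The running time is $(d/\delta)^{\poly}$.

Now fix $C=\bigcap_kH_k$, where $H_k=\{x:w_k\cdot x\le b_k\}$ and $|w_k|=1$. Relative to $V$, we call facet $k$ \emph{resolved} if $w_k\in V$. For any other facet, set
\[
u_k=\frac{\Pi_{V^\perp}w_k}{|\Pi_{V^\perp}w_k|},\qquad a_k(x)=\frac{w_k\cdot x-b_k}{|\Pi_{V^\perp}w_k|}=a_k(\Pi_Vx)+u_k\cdot x .
\]
Such a facet is \emph{visible} if $N_V(u_k)<\theta$ and \emph{hidden} otherwise.

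By Lemma~\ref{lem:list} and a union bound, the following holds with probability at least $1-\delta$. For every explored $\bv$ and every facet $k$ visible relative to its span, some unit vector $\widehat u_k\in\Lambda(\bv)\subseteq V^\perp$ has $|\widehat u_k-u_k|\le\sigma$. We fix such an outcome and such vectors. From now on, probabilities refer only to $X_0,\dots,X_3$.

\subsection{A Process That Decides Membership}

The following process is used only in the analysis. Its state consists of an explored sequence $\bv$, with span $V$, and a list of recorded linear constraints on $X_0$. Both are initially empty.

The \emph{history} consists of the moves made so far and the values $\Pi_VX_0$ and $\Pi_V\widetilde X$. Let $\bar X_0$ be $X_0$ rescaled to covariance $I$. Given the history, the recorded constraints say that $\Pi_{V^\perp}\bar X_0$ lies in a polytope $K\subseteq V^\perp$. In describing $K$, we omit constraints whose normals lie in $V$, and we scale the others to have unit normals in $V^\perp$. There are two kinds of moves, \emph{reveals} and \emph{splits}. Let
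\[
\Psi=\cN(K)^{-1/2}\;2^{\#\text{reveals}}\;n^{-\#\text{splits}/2}.
\]
The process repeatedly executes the first applicable step below.
\begin{enumerate}
\item If $\Psi>1/\eta$ or $T$ splits have occurred, \emph{abort} and answer ``outside''.
\item If some constraint of $K$ has mean slack below $1/256$ under $\cN$ conditioned on $K$, take the first one. It was recorded with a normal $\pm\widehat u$. \emph{Reveal} $\widehat u$ by appending it to $\bv$.
\item Otherwise, set $\widehat a_k=a_k(\Pi_V\widetilde X)+\widehat u_k\cdot X_0$ for visible $k$. For resolved $k$, set $\widehat a_k=-\infty$ if $\widetilde X\in H_k$ and $\widehat a_k=+\infty$ if not. Let $\widehat A$ be the maximum of these values, with $\max\emptyset=-\infty$.
\begin{enumerate}
\item If $\widehat A>3\sigma L$, stop and answer ``outside''.
\item If $\widehat A<-3\sigma L$, stop. Answer ``inside'' if $a_k(Z_V)\le0$ for all hidden $k$, and ``outside'' otherwise.
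\item Otherwise, \emph{split} on the first $k$ with $\widehat a_k\ge-3\sigma L$. Record $|\widehat a_k|\le3\sigma L$. Also record $\widehat a_l<-3\sigma L$ for visible $l<k$, and $\widehat a_l\le3\sigma L$ for visible $l>k$.
\end{enumerate}
\end{enumerate}

The choice among steps 1, 2 and 3, and the choice made in step 2, depend only on the history. The constraints recorded in a split describe exactly the event of that split. By induction, \emph{given the history, $\Pi_{V^\perp}\bar X_0$ has law $\cN$ conditioned on $K$}.

Whenever step 1 does not apply, we have $\cN(K)\ge\eta^2n^{-T}$, and fewer than $m$ reveals have occurred. Each revealed vector comes from the list of $\bv$ or of a prefix of $\bv$. So $\bv$ is always an explored sequence. At most $(n+1)T$ constraints are recorded.

A \emph{node} is a possible sequence of moves, each specified by its kind and the index of its constraint or facet. There are at most $N_0$ nodes. A node determines $\bv$, and hence $V$, $u_k$ and $\widehat u_k$. The event of reaching a node and stopping there through step 3(b) depends only on $(X_0,\Pi_V\widetilde X)$.

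\begin{lemma}\label{lem:stop}
The process aborts with probability at most $2\eta$.
\end{lemma}

\begin{proof}
Set $\Psi=0$ after the process stops. We show that $\Psi$ is a supermartingale.

At step 3, the possible new polytopes $K^{(k)}$ are at most $n$ disjoint subsets of $K$. The expectation of the new value of $\cN(K)^{-1/2}$, counted as zero on stopping, is
\[
\sum_k\cN(K^{(k)})^{1/2}/\cN(K)\le\sqrt n\,\cN(K)^{-1/2}.
\]

At step 2, let $\pi$ be the conditional density of the newly revealed coordinate of $\bar X_0$, and let $\phi$ be the standard normal density. The section of $K$ at the value $t$ has Gaussian mass $\cN(K)\pi(t)/\phi(t)$. So $\cN(K)^{-1/2}$ is multiplied in expectation by $\int\sqrt{\pi\phi}$. The slack of the chosen constraint is non-negative and is an affine function of $t$ with slope $\pm1$. The interval where it lies in $[0,\frac1{16}]$ has $\phi$-mass at most $\frac1{16}$. By Markov's inequality, the complement of this interval has $\pi$-mass at most $\frac1{16}$. The Cauchy--Schwarz inequality on each part gives $\int\sqrt{\pi\phi}\le\frac12$.

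Since $\Psi$ starts at $1$, the maximal inequality shows that it ever exceeds $1/\eta$ with probability at most $\eta$.

Finally, whenever step 3 is reached, $K$ satisfies the hypotheses of Lemma~\ref{lem:anti}. If $\widehat A$ is finite, then $\widehat A/\sqrt{1-\sigma^2-\tau^2}$ is a maximum of at most $n$ affine functions of $\Pi_{V^\perp}\bar X_0$ with unit gradients. A split requires its absolute value to be at most $6\sigma L=B^{-C_0}$. This has conditional probability at most $1/2$. Hence $T$ splits occur with probability at most $2^{-T}\le\eta$.
\end{proof}

Let $\cB$ be the event that one of the following occurs:
\begin{itemize}
\item the process aborts;
\item some $H_k$ contains exactly one of $X$ and $\widetilde X$;
\item for some node, whether reached or not, and some facet for which the quantity is defined,
\[
|(u_k-\widehat u_k)\cdot X_0|>\sigma L,\qquad|u_k\cdot(X_1+X_2)|>2\sigma L,\qquad\text{or}\qquad|u_k\cdot X_2|>r .
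\]
\end{itemize}
These three events have probability at most $2\eta$, $2n\tau_0$ and $6nN_0\beta$, respectively. So $\P(\cB)\le10\eta$. Outside $\cB$,
\begin{equation}\label{eq:close}
|a_k(\widetilde X)-\widehat a_k|\le3\sigma L\quad(k\text{ visible}),\qquad|a_k(\widetilde X)-a_k(Z_V)|\le r\quad(k\text{ hidden}).
\end{equation}
Let $A=\max_{k\text{ hidden}}a_k$. By \eqref{eq:close}, outside $\cB$ the process correctly decides whether $X\in C$, unless it stops through step 3(b) with $|A(Z_V)|\le r$.

\subsection{The Mass Near Hidden Facets}

\begin{lemma}\label{lem:hidden}
Fix a node, and let $\chi$ be the indicator that the process stops there through step 3(b). Let $O$ be $\R^d\setminus C$ or one of the $H_k$. Then
\[
\E\big[\chi\,\omega(X)\one_{|A(Z_V)|\le r}\big]\le\alpha\,\E\big[\chi\,\omega(X)\one_{\{X\in O\}\cup\cB}\big]+2n\beta .
\]
\end{lemma}

\begin{proof}
Write $Z=Z_V$, $N=N_V$ and $W=\chi\,\omega_V(Z)$. All functions are evaluated at $Z$, and gradients are taken along $V^\perp$. By \eqref{eq:indep}, $\E[\chi\,\omega(X)\Phi]=\E[W\Phi]$ for every bounded $\Phi$.

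\emph{Step 1: integration by parts.} We have $Z=\Pi_V\widetilde X+\Pi_{V^\perp}X_0+\sigma\xi$, where $\xi$ is standard Gaussian on $V^\perp$ and independent of $(X_0,\Pi_V\widetilde X)$. Let $\Phi$ be a $C^1$ function with values in $[0,1]$ and bounded gradient. Gaussian integration by parts in $\xi$ gives
\[
\E[W\nabla\Phi]=\sigma^{-1}\E[W\Phi\,\xi]-\E[\chi\Phi\,G_V].
\]
By (F4), the first term has norm at most $(L\,\E[W\Phi]+\beta)/\sigma$. For the second, take $\psi=\E[\chi\Phi\mid Z]$ in the definition of $N$. By \eqref{eq:grad}, its seminorm is at most $(L\,\E[W\Phi]+2\beta)/\sigma$. Hence
\begin{equation}\label{eq:stein}
N\big(\E[W\nabla\Phi]\big)\le\big(2L\,\E[W\Phi]+3\beta\big)/\sigma .
\end{equation}

\emph{Step 2: telescoping over the facets.} Number the hidden facets $1,\dots,n'$. We may assume $n'\ge1$. Let $\varphi$ be a non-decreasing $C^1$ function equal to $0$ on $(-\infty,0]$ and to $1$ on $[r,\infty)$. For $t\in\R$, set
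\[
\varphi_k=\varphi(a_k-t),\quad\varphi'_k=\varphi'(a_k-t),\quad\Phi_k=\varphi_k\prod_{j<k}(1-\varphi_j),\quad S_t=\sum_k\Phi_k=1-\prod_k(1-\varphi_k).
\]
Let $W'$ be any bounded non-negative random variable. For $l\le k$, let $\pi_{l,k}=\E[W'\varphi'_l\prod_{j\le k,\,j\ne l}(1-\varphi_j)]$. These numbers are non-negative and non-increasing in $k$. The product rule gives
\[
\E[W'\nabla\Phi_k]=\pi_{k,k}u_k-\sum_{l<k}(\pi_{l,k-1}-\pi_{l,k})u_l .
\]
By the triangle inequality for $N$,
\[
\sum_{l\le k}\pi_{l,k}N(u_l)\le\sum_{l\le k-1}\pi_{l,k-1}N(u_l)+N\big(\E[W'\nabla\Phi_k]\big).
\]
Sum over $k$. Since $N(u_l)\ge\theta$ and $\sum_l\pi_{l,n'}=-\frac d{dt}\E[W'S_t]$, we obtain
\begin{equation}\label{eq:flow}
-\theta\,\frac d{dt}\E[W'S_t]\le\sum_kN\big(\E[W'\nabla\Phi_k]\big).
\end{equation}
Note that $\one_{|A|\le r}\le S_{-2r}-S_r$. Set $\lambda=2L/(\sigma\theta)$, so that $3r\lambda=\alpha/4$.

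\emph{Step 3: the case $O=\R^d\setminus C$.} Let $\mu(t)=\E[WS_t]$. By \eqref{eq:stein} and \eqref{eq:flow} with $W'=W$, we have $-\mu'\le\lambda(\mu+2n\beta)$. Integrating over $[-2r,r]$ gives
\begin{equation}\label{eq:outer}
\E[W\one_{|A|\le r}]\le\mu(-2r)-\mu(r)\le(e^{\alpha/4}-1)(\mu(r)+2n\beta)\le\alpha\mu(r)+2n\beta .
\end{equation}
If $S_r>0$, then $a_k(Z)>r$ for some hidden $k$. Outside $\cB$, this implies $X\notin C$ by \eqref{eq:close}. The claim follows.

\emph{Step 4: the case $O=H_l$.} Suppose first that facet $l$ is visible or resolved. Then, outside $\cB$, $\chi=1$ implies $X\in H_l$. The claim follows from \eqref{eq:outer} and $\mu(r)\le\E W$.

Suppose now that $l$ is hidden. Let $\Gamma_t=\varphi(t-a_l)$ and $\mu_0(t)=\E[W\Gamma_t]$. By \eqref{eq:stein},
\begin{equation}\label{eq:inner}
N(u_l)\,\mu_0'(t)=N\big(\E[W\nabla\Gamma_t]\big)\le(2L\mu_0(t)+3\beta)/\sigma .
\end{equation}
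Thus $\mu_0'\le\lambda(\mu_0+2n\beta)$, which gives $\mu_0(2r)+2n\beta\le2(\mu_0(-r)+2n\beta)$.

Apply \eqref{eq:flow} with $W'=W\Gamma_{2r}$, and use the identity
\[
\Gamma_{2r}\nabla\Phi_k=\nabla(\Gamma_{2r}\Phi_k)+\varphi'(2r-a_l)\,\Phi_k\,u_l .
\]
Bound the first term by \eqref{eq:stein}. Since $\sum_k\Phi_k\le1$, the second terms contribute at most $N(u_l)\mu_0'(2r)$ in total, which \eqref{eq:inner} bounds. We obtain
\[
-\frac d{dt}\E[W\Gamma_{2r}S_t]\le\frac{4L\mu_0(2r)+3(n+1)\beta}{\sigma\theta}\le2\lambda(\mu_0(2r)+2n\beta).
\]
We have $\Gamma_{2r}=1$ whenever $|A|\le r$. Integrating over $[-2r,r]$ therefore yields
\[
\E[W\one_{|A|\le r}]\le\tfrac\alpha2(\mu_0(2r)+2n\beta)\le\alpha\mu_0(-r)+2n\beta .
\]
If $\Gamma_{-r}>0$, then $a_l(Z)<-r$. Outside $\cB$, this implies $X\in H_l$. The claim follows.
\end{proof}

\subsection{Completion of the Proof}

Let $F(x)$ be the probability that the process answers ``inside'' given $X=x$. Then $\int|F-\one_C|\,d\omega=\E[\omega(X)\one_{\text{the answer is wrong}}]$. The stopping events of different nodes are disjoint. Summing Lemma~\ref{lem:hidden} over the nodes gives, for each choice of $O$,
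\[
\int|F-\one_C|\,d\omega\le\P(\cB)+\alpha\big(\omega(O)+\P(\cB)\big)+2nN_0\beta\le\alpha\,\omega(O)+17\eta .
\]

It remains to approximate $F$ by the features. Write $F=\sum_\nu F_\nu$, where $F_\nu$ is the conditional probability of stopping at node $\nu$ and answering ``inside''. Let $V$ be the subspace of that node. This event is determined by $(X_0,X_1,\Pi_VX_2)$. By \eqref{eq:indep}, $F_\nu(X)=\E[\psi(\bar Z_V)\mid X]$ for some $[0,1]$-valued function $\psi$. By \eqref{eq:mehler}, $F_\nu=\sum_\bi\psi_\bi\rho_\bi\He_\bi$ with $\sum_\bi\psi_\bi^2\le1$.

Let $P_\nu$ be the part of this sum indexed by $I_V$. Then $\|F_\nu-P_\nu\|_{L^2(\cN)}\le\e_1$, and the coefficients of $P_\nu$ have $\ell_1$-norm at most $|I_V|^{1/2}$. So $P=\sum_\nu P_\nu$ is a linear combination of $\cF$ with coefficient norm at most $(2d)^{\poly}$. Finally, $\int|P-F|\,d\omega\le N_0\e_1\le\eta$. This proves Theorem~\ref{thm:approx}.\qed

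\section{Proofs of the learning guarantees}

\subsection{Proof of the Consistency Bound (Theorem~\ref{thm:bound})}\label{app:bound}

Let $\widetilde\cE_c$ denote the abstention loss when the label is drawn from $q(X)$ instead of $p(X)$.

\paragraph{The comparator.}
Let $S$ be the set of actions whose regions under $h$ have positive Lebesgue measure. For distinct $a,b\in S$, convex separation gives a closed halfspace $H_{ab}\supseteq h^{-1}(a)$ whose interior misses $h^{-1}(b)$. Up to a null set, $h^{-1}(a)$ equals $C_a=\bigcap_{b\in S\setminus\{a\}}H_{ab}$, an intersection of at most $n$ halfspaces. Thus
\begin{equation}\label{eq:decomp}
\widetilde\cE_c(h)-\cE_c(h)=\sum_{i\in[n]}\ \sum_{j\in S\cap[n]}\E\big[(p_j-q_j)\one_{g=i}\one_{C_j}\big].
\end{equation}
With probability at least $1-n^2\delta'$, Theorem~\ref{thm:approx} succeeds for every pair $(\omega_{ij},C_j)$ in this sum. Let $P_{ij}$ be the approximant. We claim that
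\[
\int|P_{ij}-\one_{C_j}|\,d\omega_{ij}\le\alpha\,\omega_{ij}(h\ne i)+\eta .
\]
If $i=j$ or $i\notin S$, this holds because $h\ne i$ almost everywhere on $\R^d\setminus C_j$. Otherwise, it holds because $h\ne i$ almost everywhere on $H_{ji}$.

Since $|p_j-q_j|\le p_j+q_j$, replacing $\one_{C_j}$ by $P_{ij}$ changes the corresponding term of \eqref{eq:decomp} by at most
\[
\alpha\,\E\big[(p_j+q_j)\one_{g=i}\one_{h\ne i}\big]+2M\eta .
\]
After the replacement, that term is at most $B_0\Delta(f)$ in absolute value. Because $\sum_j(p_j+q_j)=2$, the relative errors add up without a factor of $n$:
\begin{equation}\label{eq:comp}
\widetilde\cE_c(h)\le\cE_c(h)+2\alpha\,\P(h\ne g)+\e',\qquad\e'=\frac\e8+n^2B_0\Delta(f).
\end{equation}

\paragraph{The learned rule.}
Let $\ell_c(x)=\min\{1-q_{g(x)}(x),c\}$, the smallest conditional loss under $q$. The functions of the second kind in $\cT(f)$ and the definition of $\bar c$ give
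\begin{equation}\label{eq:ours}
\cE_c(f_c)\le\widetilde\cE_c(f_c)+\Delta(f)\le\E\ell_c+\frac\e8+\Delta(f).
\end{equation}

\paragraph{The case $c\le\frac12-\gamma$.}
A label other than $g(x)$ has probability at most $1/2$ under $q(x)$. Its conditional loss is therefore at least $\ell_c(x)+\gamma$. Hence
\[
\E\ell_c\le\widetilde\cE_c(h)-\gamma\,\P(h\notin\{g,n+1\}).
\]
We have $\P(h\ne g)=\P(h\notin\{g,n+1\})+\rej(h)$ and $2\alpha\le\gamma$. So \eqref{eq:comp} gives $\E\ell_c\le\cE_c(h)+\gamma\,\rej(h)+\e'$. Combining this with \eqref{eq:ours} proves the first bound.

\paragraph{The case $c\ge\frac14$.}
Wherever $h\ne g$, the conditional loss of $h$ under $q$ is at least $1/4$. So $\P(h\ne g)\le4\widetilde\cE_c(h)$. Since $8\alpha=\gamma/2$, \eqref{eq:comp} gives
\[
\E\ell_c\le\widetilde\cE_c(h)\le\frac{\cE_c(h)+\e'}{1-\gamma/2}\le(1+\gamma)\cE_c(h)+2\e' .
\]
Combining this with \eqref{eq:ours} proves the second bound.

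\paragraph{The surrogate estimation error.}
Each $t\in\cT(f)$ has $\E|t(X)|^2\le M$. The Hessian of the logistic loss in the scores is at most the identity. So for every real $s$,
\begin{equation}\label{eq:descent}
\cE_{\log}(f+st)\le\cE_{\log}(f)-s\,\E\langle t(X),e_Y-q(X)\rangle+s^2M/2 .
\end{equation}
Optimizing over $s$ and $t$ proves the last assertion.\qed

\subsection{Proof of the Agnostic Guarantee (Theorem~\ref{thm:main})}\label{app:main}

Let $\Delta_0=\e/(12n^2B_0)$ and $R_0=\lceil32M\log(n)/\Delta_0^2\rceil+1$. These do not depend on $\delta'$, because $B_0$ does not.

Start with $f=0$ and run at most $R_0$ rounds. In each round, build $\cT(f)$ from fresh samples. Then use further fresh samples to estimate each $\E\langle t(X),e_Y-q(X)\rangle$ within $\Delta_0/4$. The variables being averaged have second moment at most $M$. By Chebyshev's inequality, $O(M|\cT(f)|/(\Delta_0^2\delta'))$ samples suffice for all estimates, except with probability $\delta'$.

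If some estimate exceeds $\Delta_0/2$ in absolute value, replace $f$ by $f\pm\Delta_0t/(4M)$, using the sign of the estimate. By \eqref{eq:descent}, the logistic risk decreases by at least $\Delta_0^2/(32M)$. Otherwise, return $f$, which then has $\Delta(f)\le\Delta_0$. The risk is non-negative and starts at $\log n$, so the algorithm returns within $R_0$ rounds.

To treat all comparators together, fix a set $\cH_0\subseteq\cH_{\rm cvx}$ of size $O(1/\e^2)$ whose pairs $(\err,\rej)$ approximate those of all of $\cH_{\rm cvx}$ within $\e/20$ in each coordinate. Choose $\delta'=\Theta(\delta\e^2/(n^2R_0))$ small enough. Then, with probability at least $1-\delta$, all estimates are accurate and Theorem~\ref{thm:bound} holds in every round for every $h\in\cH_0$. For these $h$, the returned scores satisfy \eqref{eq:a} and \eqref{eq:b} with additive term $3\e/4$. Passing from $\cH_0$ to $\cH_{\rm cvx}$ adds at most $\e/8$.

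Store $f$ as its sequence of updates. It can be evaluated at a point by applying the updates in order, since each depends only on that point and the preceding scores. The number of rounds, the value of $1/\delta'$ and the cost of each round are all at most $(d/\delta)^{\poly(\log(nM/\e)/\gamma)}$.\qed

\subsection{Proof of the Lower Bounds (Theorem~\ref{thm:lower})}\label{app:lower}

We use two published results on learning halfspaces under $\cN$ to error $\mathrm{OPT}+\e$. In the agnostic model, this task needs exponent $1/\e^2$ (Diakonikolas et al., 2021). For some constant $c_0<1/2$, it needs exponent $\log(1/\e)$ even if the label of each point is that of an affine halfspace, flipped with a point-dependent probability of at most $c_0$ (Diakonikolas et al., 2022).

(i) Replace all abstentions of the learned rule by a single label. For one of the two labels, the resulting error is at most the abstention loss plus $\gamma$. Two further queries therefore give a classifier with error $\mathrm{OPT}+O(\gamma+\e)$.

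(ii) Let $a=\min\{c,1-2c\}$. Given a binary example $(X,S)$ with $S\in\{\pm1\}$, set $Y=2$ with probability $c-aS$, and $Y=1$ otherwise. Queries about $(X,Y)$ can be simulated by queries about $(X,S)$. Given $(X,S)$, the three actions have expected losses $c-aS$, $1-c+aS\ge c$, and $c$. For a rule $h$, let $\widetilde h=+1$ where $h=1$, and $\widetilde h=-1$ elsewhere. Then
\[
\cE_c(h)\ge c-a\,\P(S=1)+a\,\P(\widetilde h(X)\ne S),
\]
with equality if $h$ never predicts label $2$. Up to null sets, every halfspace is $\widetilde h$ for such an $h\in\cH_{\rm lin}$: use the scores $(w\cdot x+b,\,-1,\,0)$. So the guarantee in (ii) yields a binary classifier with error at most $\mathrm{OPT}+(\gamma+\e)/a$.

(iii) Consider the noise model of the second cited result, with target halfspace $h$. At every point, any action other than $h(x)$ has excess conditional loss at least $c-c_0$. A rule with abstention loss at most $\err(h)+\e$ therefore differs from $h$ with probability at most $\e/(c-c_0)$. Replacing its abstentions by any label gives error at most $\mathrm{OPT}+\e/(c-c_0)$.\qed

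\subsection{Proof for Intersections of Halfspaces (Theorem~\ref{thm:poly})}\label{app:poly}

Fix an intersection $C$ with error at most $\mathrm{OPT}+\e/4$. We maintain a real score $f$, with $q=1/(1+e^{-f})$ and $g=\one_{q>1/2}$.

In each round, sample a sub-population $\omega$ by drawing $(X,Y)$ and keeping $X$ with probability $|Y-q(X)|/M$. Apply Theorem~\ref{thm:approx} with $\alpha=\gamma/8$. Let $\cT=\cF\cup\{1,\,1-2g,\,1-2q\}$ and $\Delta=\max_{t\in\cT}|\E[(Y-q)t]|$. The descent of Appendix~\ref{app:main} applies without change. Within the stated time and failure probability, it reaches a round in which Theorem~\ref{thm:approx} succeeds for $C$ and $B_0\Delta$ is at most any prescribed constant times $\e$.

For a classifier $a$ with values in $\{0,1\}$, let $\widetilde\err(a)$ be its error when labels are drawn from $q$. Then $\err(a)=\widetilde\err(a)+\E[(Y-q)(1-2a)]$, and $g$ minimizes $\widetilde\err$. Also,
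\[
M\omega(\R^d)=\E|Y-q|=2\,\E[q(1-q)]+\E[(Y-q)(1-2q)]\le2\,\widetilde\err(g)+\Delta .
\]
Theorem~\ref{thm:approx} gives $|\E[(Y-q)\one_C]|\le\alpha M\omega(\R^d)+M\eta+B_0\Delta$. Therefore
\[
\widetilde\err(g)\le\widetilde\err(\one_C)\le\err(\one_C)+4\alpha\,\widetilde\err(g)+O(M\eta+B_0\Delta).
\]
Since $4\alpha=\gamma/2$ and $\err(g)\le\widetilde\err(g)+\Delta$, we conclude that
\[
\err(g)\le(1+\gamma)\,\err(\one_C)+O(M\eta+B_0\Delta).
\]
Taking $\eta$ to be a small constant times $\e/M$ completes the proof.\qed

\end{document}
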